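# On Alternating Dependency Quantified Boolean Formulae with Few Nested Skolem Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Skolem quantifiers of an alternating dependency quantified Boolean formula (ADQBF) can be eliminated. A final universal block is known to be replaceable by propositional quantifiers. We show that, in second-order propositional logic, so is every final segment of bounded length whose existential constraints are nested. This follows from a locality theorem for quantified Boolean formulae in conjunctive normal form. Suppose that the number of quantifier blocks, the number of universal literals per clause and the treedepth of the existential variables are bounded. Then a true formula has Skolem functions that each read boundedly many variables, and a false formula has a false subformula of bounded size. Both bounds are necessarily non-elementary. As a consequence, truth is fixed-parameter tractable in these three parameters. Finally, for every fixed ADQBF prefix with prescribed inclusions among the existential constraints and unrestricted universal constraints, we determine whether truth is coNP-complete, PSPACE-complete, NEXPTIME-complete or coNEXPTIME-hard.

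## 1 Introduction

In a dependency quantified Boolean formula (DQBF), every existential variable carries a *constraint* that lists the arguments of its Skolem function. Truth of such formulae is NEXPTIME-complete [13]. Hannula, Kontinen, Lück and Virtema [9] added a quantifier $\mathsf U$ that ranges universally over Skolem functions. The resulting formalism, ADQBF, has complete problems for the levels of the exponential hierarchy. They also noticed that a final block of $\mathsf U$-quantifiers never raises the level. Which other quantifiers are free in this sense?

For DQBF there is a familiar harmless case. If the constraints are *nested*, that is, linearly ordered by inclusion, then sorting the quantifiers gives an ordinary quantified Boolean formula (qBf). In the presence of $\mathsf U$ the quantifiers cannot be sorted. In
$$\forall\bar x\,\forall\bar y\;\exists e(\bar x)\;\mathsf U u(\bar y)\;\exists q()\;\theta,$$
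all values of $e$ are chosen before $u$, and the later bit $q$ ties them to one another. We show that a final segment of bounded length with nested existential constraints is nevertheless free. Its quantifiers may come in any order, and its $\mathsf U$-variables may have any constraints.

In Section 2 we prove the underlying locality theorem, which concerns qBfs with bounded alternation, boundedly many universal literals per clause and bounded existential treedepth. There we also derive a fixed-parameter algorithm for these formulae. It extends the algorithm of Eriksson et al. [4], which needs the *number* of existential variables to be bounded. In Section 3 we apply the theorem to ADQBF. In Section 4 we classify fixed prefixes by the inclusions among their existential constraints, which carries results of Blass and Gurevich [1] and of Fung and Tan [7] over to the quantifier $\mathsf U$.

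We write $\Sigma^{\mathrm E}_k$ and $\Pi^{\mathrm E}_k$ for the classes decided by alternating machines in time $2^{n^{O(1)}}$ with $k$ alternating phases, the first of which is existential or universal, respectively. Hardness refers to polynomial-time many-one reductions.

## 2 Quantified formulae of bounded existential depth

Truth of qBfs is fixed-parameter tractable in the number of quantifier blocks together with the treewidth of the graph on *all* variables [2]. The dependence on the parameters is non-elementary under standard assumptions, and this persists for treedepth [12, 5]. Eriksson et al. [4] instead bound the clause size and the number of existential variables, and let the clauses share universal variables freely. Their running time is essentially optimal under the exponential time hypothesis [8]. Here we allow both free sharing of universal variables and arbitrarily many existential variables.

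### 2.1 Basic notions and results

In this section a *formula* is a closed prenex qBf with a matrix in conjunctive normal form. Every variable has a *level*. Variables of the same level have the same quantifier, and the levels are quantified in increasing order. We identify a formula with its set of clauses, and a *subformula* is a subset. We write $F|\alpha$ for the formula obtained by applying a partial assignment $\alpha$.

**Definition 2.1.** A *$(k,d,r)$-formula* is a formula with at most $k$ levels and at most $d$ universal literals per clause, whose existential variables can be arranged in a rooted forest such that

- every branch has at most $r$ nodes, and
- the existential variables of each clause lie on one branch.

The formula is *rooted* if the forest is a single tree.

The least possible $r$ is the *existential treedepth*. It is the treedepth of the graph that joins two existential variables when they share a clause.

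**Definition 2.2.** A *strategy* for a set $P$ of existential variables assigns to each $q\in P$ a Boolean function of the universal variables of smaller level. It is *$b$-local* if each of these functions reads at most $b$ variables. A strategy for all existential variables *satisfies* a formula if substituting it turns every clause into a tautology.

A formula is true iff some strategy satisfies it. In particular, a union of formulae without common existential variables is true iff each of them is.

A *substitution* is a level-preserving map $\rho$ from universal variables to universal variables. It need not be injective. If $s$ satisfies $A$, then $s\rho$ satisfies $A\rho$, and $s\rho$ is $b$-local whenever $s$ is.

Partial functions $\tau_1,\dots,\tau_N$ form a *sunflower* with *core* $\tau$ if $\tau_i=\tau\cup\pi_i$, where $\tau$ and the *petals* $\pi_1,\dots,\pi_N$ have pairwise disjoint domains. The next statement results from applying the sunflower lemma to the domains and the pigeonhole principle to the values on the core.

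**Proposition 2.3 ([3]).** *For all $w,\ell,N$ one can compute $M$ such that any $M$ partial functions with domains of size at most $w$ and values in an $\ell$-element set include a sunflower with $N$ members. Such a sunflower can be found in polynomial time.*

The main result of this section is the following.

**Theorem 2.4 (Locality).** *There are computable functions $B$ and $H$ such that every $(k,d,r)$-formula $F$ has the following properties.*

1. *If $F$ is true, then some $B(k,d,r)$-local strategy satisfies it.*
2. *If $F$ is false, then it has a false subformula with at most $H(k,d,r)$ clauses.*

### 2.2 Proof of the locality theorem

We first study $b$-local strategies for a fixed $b$. Fix a finite stock of variables with levels. For a formula $A$ and a set $P$ of existential variables, let $Z_P(A)$ be the set of $b$-local strategies for $P$ that extend to a $b$-local strategy satisfying $A$.

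A family of subsets of a set $S$ has *breadth at most $h$* if among any finitely many members there are at most $h$ with the same intersection. The intersection of no members is $S$. All bounds below are computable.

The first lemma is in the spirit of the skew two-families theorem [6].

**Lemma 2.5.** *Let $|P|\le r$. The family of all sets $Z_P(A)$, where $A$ is a $(k,d,r)$-formula with at most $c$ clauses, has breadth bounded in terms of $k,d,r,b,c$.*

*Proof.* From any given members, choose one after another so that each choice makes the intersection smaller. This yields formulae $A_1,\dots,A_n$ and $b$-local strategies $s_1,\dots,s_n$ for $P$ with
$$s_j\notin Z_P(A_j),\qquad s_j\in Z_P(A_i)\quad\text{for } i<j.$$
It suffices to bound $n$, so suppose that $n$ is very large.

The pair $(A_j,s_j)$ mentions at most $cd+rb$ universal variables and at most $cr$ existential variables outside $P$. Hence there are boundedly many such pairs up to level-preserving renamings that fix $P$ pointwise. Passing to a subsequence, we may assume that all pairs are renamings of one another. List the universal variables of the $j$th pair without repetition as $u_j[1],u_j[2],\dots$, in such a way that the renamings respect the lists.

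Colour each pair of indices $i<j$ by the set $\{(\mu,\nu)\mid u_i[\mu]=u_j[\nu]\}$. By Ramsey's theorem there is a monochromatic triangle $i<j<l$. If $(\mu,\nu)$ belongs to its colour, then
$$u_j[\nu]=u_i[\mu]=u_l[\nu]=u_j[\mu],$$
so $\mu=\nu$. Let $\rho$ send each $u_i[\mu]$ to $u_j[\mu]$ and fix all other variables. By what we have just shown, $\rho$ fixes every $u_j[\nu]$.

Let $t$ be a $b$-local extension of $s_j$ that satisfies $A_i$. Then $t\rho$ is a $b$-local extension of $s_j\rho=s_j$ that satisfies $A_i\rho$. But $A_i\rho$ equals $A_j$ up to a renaming of existential variables outside $P$. Thus $s_j\in Z_P(A_j)$, a contradiction. ∎

**Lemma 2.6.** *Let $F$ be a rooted $(k,d,r)$-formula with root $q$. There is a subformula $A$, of size bounded in terms of $k,d,r,b$, such that $Z_{\{q\}}(A)=Z_{\{q\}}(F)$.*

*Proof.* Attach each clause to its deepest existential variable, or to the root if it has none. For a node $v$, let $P(v)$ consist of $v$ and its ancestors, and let $F_v$ consist of the clauses attached in the subtree of $v$. Working upwards from the leaves, we find $A_v\subseteq F_v$ of bounded size with $Z_{P(v)}(A_v)=Z_{P(v)}(F_v)$.

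Suppose that this has been done for each child $w$ of $v$. Restricting strategies to $P(v)$ gives $Z_{P(v)}(A_w)=Z_{P(v)}(F_w)$. Call the formulae $F_w$ and the single clauses attached to $v$ the *pieces* at $v$. Distinct pieces share no existential variable outside $P(v)$. Therefore $Z_{P(v)}$ turns a union of subformulae of distinct pieces into an intersection.

In particular, $Z_{P(v)}(F_v)$ is the intersection of the sets $Z_{P(v)}(A)$, where $A$ ranges over the $A_w$ and the single clauses at $v$. By Lemma 2.5, boundedly many of these $A$ give the same intersection. Let $A_v$ be their union. The root is reached after at most $r$ rounds. ∎

The last lemma handles a universal level. It replaces a member of a sunflower by the core, an operation familiar from Razborov's method of approximation [14]. Sunflowers of universal literals are also the tool of [4].

Let $X$ be a finite set of variables, and let $\mathcal Z$ be a family of subsets of a nonempty set. A *rule* is a pair $(\tau,Z)$, where $\tau$ is a partial assignment to $X$ and $Z\in\mathcal Z$. For a finite set $\mathcal R$ of rules and a total assignment $\alpha$, put
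$$\mathcal R(\alpha)=\bigcap\{Z\mid(\tau,Z)\in\mathcal R,\ \tau\subseteq\alpha\}.$$
Call $\mathcal R$ *consistent* if $\mathcal R(\alpha)\neq\emptyset$ for all $\alpha$.

**Lemma 2.7.** *Let $\mathcal Z$ have breadth at most $h$, and let $\mathcal R$ be a consistent set of rules that each assign at most $w$ variables. Then there are a set $Y\subseteq X$, of size bounded in terms of $h$ and $w$, and elements $s_\alpha\in\mathcal R(\alpha)$ such that $s_\alpha$ depends only on the restriction of $\alpha$ to $Y$.*

*Proof.* Closing $\mathcal Z$ under finite intersections does not increase its breadth. So we may always merge rules with the same $\tau$ by intersecting their sets.

Put $N=h(hw+1)+1$. Suppose that there are rules $(\tau_i,Z_i)$, $1\le i\le N$, whose assignments form a sunflower with core $\tau$ and nonempty petals. Choose disjoint index sets $I_1,\dots,I_{hw+1}$ of size at most $h$ as follows. The set $I_j$ is taken from the indices not used so far, and it gives the same intersection of sets $Z_i$ as all those indices together. Some index $i^*$ is never used, and hence
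$$\bigcap_{i\in I_j}Z_i\subseteq Z_{i^*}\qquad\text{for every } j.\tag{1}$$
Obtain $\mathcal R'$ by replacing $(\tau_{i^*},Z_{i^*})$ with $(\tau,Z_{i^*})$. Clearly $\mathcal R'(\alpha)\subseteq\mathcal R(\alpha)$ for all $\alpha$.

We claim that $\mathcal R'$ is consistent. Otherwise there are an assignment $\alpha$ and at most $h$ rules of $\mathcal R'$ that apply to $\alpha$ and have empty intersection. The new rule is among them, because $\mathcal R$ is consistent. These rules assign at most $hw$ variables, so for some $j$ all petals indexed by $I_j$ avoid those variables. Change $\alpha$ so that it agrees with these petals. The chosen rules still apply, and now the rules indexed by $I_j$ apply too. By (1), the latter can take the place of the new rule. This contradicts the consistency of $\mathcal R$.

Repeat this step, merging rules as necessary. The total size of the partial assignments decreases, so the process stops. A sunflower of distinct assignments has at most one empty petal, so by Proposition 2.3 the final set $\mathcal R^*$ has boundedly many rules. Let $Y$ be the set of variables that they assign. Then $\mathcal R^*(\alpha)$ is a nonempty subset of $\mathcal R(\alpha)$ that depends only on the restriction of $\alpha$ to $Y$. ∎

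*Proof of Theorem 2.4.* We prove part 1 by induction on $k$ and, for fixed $k$, by induction on $r$, for all $d$ at once. The cases $k=0$ and $r=0$ are trivial.

If the first level is existential, choose an assignment $\alpha$ to it such that $F|\alpha$ is true. This is a $(k-1,d,r)$-formula, and the induction hypothesis applies.

Let the first level be universal, with variable set $X$. Clauses without existential variables are tautologies, and different trees can be treated separately. So assume that $F$ is rooted, with root $q$. Put $b=B(k-1,d,r)$, and write $Z$ for $Z_{\{q\}}$ over the variables outside $X$. For every assignment $\alpha$ to $X$, the formula $F|\alpha$ is true, and so $Z(F|\alpha)\neq\emptyset$. With the bound $c$ of Lemma 2.6 we have
$$Z(F|\alpha)=\bigcap_{A\subseteq F,\ |A|\le c}Z(A|\alpha).$$

For each such $A$ and each assignment $\tau$ to the variables of $X$ that occur in $A$, form the rule $(\tau,Z(A|\tau))$. These rules assign at most $cd$ variables each, and $\mathcal R(\alpha)=Z(F|\alpha)$. Lemmas 2.5 and 2.7 give functions $s_\alpha\in Z(F|\alpha)$ that are determined by the values of $\alpha$ on a bounded set $Y$.

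Together the $s_\alpha$ form one function $s$ for $q$, which reads at most $b'=|Y|+b\,2^{|Y|}$ variables. Substitute $s$ for $q$ in $F$. The result is true, since it is true under each $\alpha$. After rewriting each clause in conjunctive normal form, it is a $(k,d+b',r-1)$-formula. The induction hypothesis supplies local functions for the remaining variables. This proves part 1.

For part 2, let $F$ be false. Either a single clause without existential variables is false, or the clauses of one tree form a false formula. So assume again that $F$ is rooted. Put $b=B(k,d,r)$. Since $Z_{\{q\}}(F)=\emptyset$, Lemma 2.6 gives a subformula of bounded size that no $b$-local strategy satisfies. By part 1, this subformula is false. ∎

### 2.3 Size of the bounds and complexity of evaluation

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. In the next construction the universal player is invited to copy a string, and the existential player may point out an error. Grigorjew and Lampis [8] use this device recursively in their lower bound.

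**Proposition 2.8.** *For $n\ge1$, any functions $B$ and $H$ as in Theorem 2.4 satisfy*
$$H(2n+1,1,2n)\ge\mathrm{tow}(n),\qquad B(2n+2,1,2n+1)\ge\mathrm{tow}(n).$$

*Proof.* We construct a qBf $\Phi_n$ with $N=\mathrm{tow}(n)$ free variables that is equivalent to their disjunction. Each free variable occurs once, positively, in a clause whose other variables are existential. Let $\Phi_0=z_1$. The formula $\Phi_{n+1}$ has free variables $z_a$ for $a\in\{0,1\}^N$, and it is
$$\exists\bar e\,\forall\bar u\,\exists q\,\exists(t_a)_a\Big[\big(\neg q\vee\Phi_n(\bar e\oplus\bar u)\big)\wedge\bigwedge_a\Big((q\vee t_a\vee z_a)\wedge\big(\neg t_a\vee\Phi_n(\bar u\oplus a)\big)\Big)\Big].$$
Here $\bar e$ and $\bar u$ have length $N$, and $\oplus$ is bitwise exclusive or.

If $z_a$ is true, choose $\bar e=a$. When $\bar u\neq a$, make $q$ true and all $t_{a'}$ false. When $\bar u=a$, make $q$ and $t_a$ false and all other $t_{a'}$ true. Conversely, if $\bar e=a$, then the reply $\bar u=a$ forces $q$ and $t_a$ to be false, so $z_a$ must be true.

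Give the copies of $\Phi_n$ fresh bound variables, merge their prefixes level by level, and distribute $\neg q$ and $\neg t_a$ over their clauses. A clause containing $e_j\oplus u_j$ becomes two clauses. In the forest, make $q$ the root. Below it put the first copy and the $t_a$, and below each $t_a$ its own copy. Put each $e_j$ below the deepest other existential variable of its two clauses. By induction, $\Phi_n$ has $2n+1$ levels, depth at most $2n$, and at most one universal literal per clause.

Setting all free variables of $\Phi_n$ to false gives a false formula. It becomes true if any one of the $N$ clauses that contained them is removed. This proves the first inequality. For the second, the formula
$$\forall\bar z\,\exists p\,\Big[\bigwedge_j(\neg z_j\vee p)\wedge(\neg p\vee\Phi_n(\bar z))\Big]$$
is true and forces $p=z_1\vee\dots\vee z_N$. ∎

For fixed parameters, Theorem 2.4 gives a polynomial-time algorithm at once. The exponent can be made independent of the parameters.

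**Theorem 2.9.** *Truth of prenex qBfs in conjunctive normal form is decidable in time $f(k,d,r)\cdot n^{O(1)}$ for a computable function $f$. Here $n$ is the input size, $k$ the number of quantifier blocks, $d$ the largest number of universal literals in a clause, and $r$ the existential treedepth.*

*Proof.* A depth-first search of the graph on the existential variables gives a forest as in Definition 2.1 of depth less than $2^r$. Add a dummy root, and put $H=H(k,d,r)$. We process the nodes upwards and shrink each $F_v$ to bounded size, preserving the truth value of the whole formula.

At a node $v$, all pieces already have bounded size. They fall into boundedly many classes under level-preserving renamings that fix $P(v)$ pointwise. Within a class, list the universal variables of each piece in corresponding order. Regard each list as a partial function from variables to places.

As long as a class contains a sunflower with $H(d+1)+2$ members, delete one of them, say $K$. A true formula stays true. Suppose that the formula was false, and let $A$ be a false subformula with at most $H$ clauses. Some member $K'\neq K$ of the sunflower contains no clause of $A$ and has no petal variable in $A$. Obtain $A'$ from $A$ by replacing $A\cap K$ with its copy in $K'$. The substitution that sends the petal of $K'$ to that of $K$ maps $A'$ to $A$, up to a renaming of existential variables. Hence $A'$ is false, and it survives the deletion.

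By Proposition 2.3, boundedly many pieces remain at $v$. At the root we are left with a formula of bounded size, which we evaluate by brute force. ∎

A formula with $r$ existential variables has at most $2r+1$ blocks and existential treedepth at most $r$. So Theorem 2.9 contains the fixed-parameter tractability result of [4], though with a worse function $f$.

Unless $\mathrm P=\mathrm{NP}$, treedepth cannot be relaxed to pathwidth. Take a propositional formula in conjunctive normal form, with variables $\bar z$ and clauses numbered $0,\dots,N-1$. Under the prefix $\forall\bar z\,\exists\bar t$, form the clauses $t_0$ and $\neg t_N$, and the clause $\neg t_j\vee\neg\lambda\vee t_{j+1}$ for each literal $\lambda$ of clause $j$. This qBf is true iff the given formula is unsatisfiable. It has $k=2$ and $d=1$, and its existential variables form a path.

## 3 Alternating formulae with nested constraints

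We now return to Skolem functions. An ADQBF has the form
$$\phi=\forall\bar p\;Q_1q_1\cdots Q_nq_n\;\theta,$$
where $Q_i\in\{\exists,\mathsf U\}$, the matrix $\theta$ is any propositional formula, and each $q_i$ has a constraint $C_i\subseteq\bar p$. The quantifier $Q_i$ ranges, existentially or universally, over functions $f_i\colon\{0,1\}^{C_i}\to\{0,1\}$. The functions are quantified in the order written. The condition they must meet is that every assignment $a$ to $\bar p$ satisfies $\theta$ when each $q_i$ gets the value $f_i(a{\restriction}C_i)$. A *block* is a maximal run of equal quantifiers among $Q_1,\dots,Q_n$.

**Proposition 3.1 ([9]).** *Let $k\ge1$. Truth of ADQBFs with $k$ blocks, the last of them existential, is $\Sigma^{\mathrm E}_k$-complete for odd $k$ and $\Pi^{\mathrm E}_k$-complete for even $k$. The same holds if a block of $\mathsf U$-quantifiers is appended.*

Further collapses are known for Horn and Krom matrices [10]. We leave the matrix unrestricted.

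**Definition 3.2.** A final segment $Q_{\ell+1}q_{\ell+1}\cdots Q_nq_n$ is a *nested tail* if the constraints of its existential variables are linearly ordered by inclusion. This order need not agree with the order of quantification.

The *expansion* of $\phi$ is a qBf with one variable $q_i^{a}$ for each $i$ and each $a\in\{0,1\}^{C_i}$. This variable has level $i$, and it is existential iff $Q_i=\exists$. For every assignment $a$ to $\bar p$ and every $v\in\{0,1\}^n$ such that $\theta(a,v)$ is false, the expansion has the clause
$$\big(q_1^{a\restriction C_1},\dots,q_n^{a\restriction C_n}\big)\neq v.$$
We say that this clause *comes from* $a$. The expansion is true iff $\phi$ is.

**Theorem 3.3.** *Fix $m$ and put $H=H(m,m,m)$. Let $\phi$ be an ADQBF with a nested tail of length at most $m$ that follows $q_\ell$. One can compute in polynomial time a quantifier-free formula $\chi$, in which $f_1,\dots,f_\ell$ are applied to propositions, with the following property. For every choice of $f_1,\dots,f_\ell$, the rest of $\phi$ is true iff $\forall\bar p_1\cdots\forall\bar p_H\,\chi$ is true.*

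*Proof.* Fix $f_1,\dots,f_\ell$ and apply them to the expansion. Order the existential variables of the tail by inclusion of their constraints. If $q_i$ immediately precedes $q_j$ in this order, let $q_i^{a\restriction C_i}$ be the parent of $q_j^a$. The existential variables of each clause now lie on one branch, so we have an $(m,m,m)$-formula.

By Theorem 2.4, this formula is true iff for all assignments $a_1,\dots,a_H$ to $\bar p$ the clauses that come from them form a true formula. Whether they do is determined by

- which equalities $a_\mu{\restriction}C_j=a_\nu{\restriction}C_j$ hold for $j>\ell$, and
- the truth values of $\theta\big(a_\mu,f_1(a_\mu{\restriction}C_1),\dots,f_\ell(a_\mu{\restriction}C_\ell),v\big)$ for $v\in\{0,1\}^{n-\ell}$.

This is a constant number of bits, and each is defined by a quantifier-free formula of polynomial size. Let $\chi$ be the appropriate Boolean combination of these formulae. ∎

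**Corollary 3.4.** *Fix $k\ge0$ and $m$. Consider ADQBFs whose prefix consists of*

1. *$k$ unrestricted blocks, the last of them existential,*
2. *then any number of $\mathsf U$-quantifiers,*
3. *then a nested tail of length at most $m$.*

*Their truth problem is coNP-complete for $k=0$, $\Sigma^{\mathrm E}_k$-complete for odd $k$, and $\Pi^{\mathrm E}_k$-complete for even $k\ge2$.*

*Proof.* Hardness follows from Proposition 3.1, and for $k=0$ from the tautology problem. For membership, remove the tail by Theorem 3.3 and choose the functions of the first $k$ blocks in $k$ alternating phases. All remaining quantifiers are universal. For each assignment to $\bar p_1,\dots,\bar p_H$, the formula $\chi$ reads only polynomially many values of the remaining functions. A counterexample therefore has polynomial size. It can be searched for in exponential time, or guessed if $k=0$. ∎

To see that the hypotheses are needed, we use *succinct 3-SAT*. An instance describes a formula $\Psi$ with three literals per clause, whose clauses are numbered $0,\dots,N-1$ and whose variables are named by bit strings. The description consists of propositional formulae that compute, from the binary number of a clause, the names and signs of its literals.

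**Proposition 3.5 ([11]).** *Succinct 3-SAT is NEXPTIME-complete.*

**Example 3.6.** Consider the prefix $\forall\bar z\;\mathsf Uu(\bar z)\;\exists\bar y()$, where $\bar y$ is a tuple of variables with empty constraint. Let the matrix say that $u$ falsifies each literal of clause $\bar y$ whose variable is named $\bar z$. This ADQBF is true iff $\Psi$ is unsatisfiable. So nested tails of unbounded length are coNEXPTIME-hard. The next section shows that three variables suffice for this if nesting is dropped.

## 4 Fixed quantifier patterns

Blass and Gurevich [1] showed that almost all non-linear Henkin quantifiers express NP-complete problems, while the remaining ones express exactly the problems in coNL. Fung and Tan [7] showed that DQBF with one, two and three existential variables is complete for coNP, PSPACE and NEXPTIME, respectively. In this section we locate the corresponding boundaries in the presence of $\mathsf U$.

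**Definition 4.1.** A *pattern* $\pi$ consists of a word $Q_1\cdots Q_m$ over $\{\exists,\mathsf U\}$ and a preorder $\preceq$ on its existential positions. The problem $\mathrm{TRUE}(\pi)$ is the truth problem for those ADQBFs whose Skolem quantifiers are exactly $Q_1,\dots,Q_m$ and in which $i\preceq j$ implies $C_i\subseteq C_j$. The constraints of the $\mathsf U$-variables are unrestricted.

**Definition 4.2.** A *branching pair* consists of two incomparable existential positions. A *fork* consists of a branching pair $g,h$ and a third existential position $e$ such that

- (a) $e$ and $g$ are incomparable, or
- (b) $h\preceq e$, and $e$ lies in an earlier block than $h$.

**Theorem 4.3.** *Let $\pi$ be a fixed pattern.*

1. *If $\pi$ has no branching pair, then $\mathrm{TRUE}(\pi)$ is coNP-complete.*
2. *If some $\mathsf U$ precedes both members of a branching pair, then $\mathrm{TRUE}(\pi)$ is coNEXPTIME-hard.*
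3. *In all other cases, $\mathrm{TRUE}(\pi)$ is NEXPTIME-complete if $\pi$ has a fork, and PSPACE-complete if it has none.*

**Example 4.4.** Let $g$ and $h$ be incomparable, and let $e$ lie above both. The patterns $\exists g\,\exists e\,\exists h$ and $\exists g\,\mathsf Uu\,\exists e\,\exists h$ are PSPACE-complete. The pattern $\exists g\,\exists e\,\mathsf Uu\,\exists h$ is NEXPTIME-complete, and $\mathsf Uu\,\exists g\,\exists e\,\exists h$ is coNEXPTIME-hard.

We begin with the lower bounds. The reductions that do not use $\mathsf U$ are in the style of [1, 7].

**Lemma 4.5.** *$\mathrm{TRUE}(\pi)$ is PSPACE-hard if $\pi$ has a branching pair, coNEXPTIME-hard if some $\mathsf U$ precedes both members of such a pair, and NEXPTIME-hard if $\pi$ has a fork.*

*Proof.* We use the same letter for a position and its variable. To *give* a tuple of propositions to an existential position $i$ means to put it into $C_j$ for all $j\succeq i$. Constraints built in this way respect the pattern. Skolem variables that we do not mention are absent from the matrix.

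Let $g,h$ be a branching pair. Give $\bar x$ to $g$ and $\bar y$ to $h$. Then $g$ does not depend on $\bar y$, and $h$ does not depend on $\bar x$. For a formula $E$ and bit strings $a_0,a_1$, consider the matrix
$$\big(\bar x=\bar y\to(g\leftrightarrow h)\big)\wedge(\bar x=a_0\to g)\wedge(\bar x=a_1\to\neg g)\wedge\big((E\wedge g)\to h\big).\tag{2}$$
It says that $g$ and $h$ describe one set, which contains $a_0$, omits $a_1$ and is closed under the edges $(\bar x,\bar y)$ defined by $E$. Such a set exists iff $a_1$ is unreachable from $a_0$. Taking for $E$ the step relation of a polynomial-space machine gives PSPACE-hardness.

Suppose that $\mathsf Uu$ precedes $g$ and $h$. Let the constraint of $u$ be a fresh tuple $\bar z$, so that $u$ is an assignment to the variables of a succinct 3-SAT instance $\Psi$. In (2), take $a_0=0$ and $a_1=N$. Let $E$ say that $\bar x<N$, that $\bar y=\bar x+1$, and that clause $\bar x$ has a literal with variable $\bar z$ which $u$ makes true. Then $N$ is reachable from $0$ iff $u$ satisfies $\Psi$. So the ADQBF is true iff $\Psi$ is unsatisfiable.

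Now let $g,h,e$ be a fork. Give $\bar x$ to $g$, and give $\bar y$ to both $h$ and $e$. In both kinds of fork $e\not\preceq g$, so $g$ depends only on $\bar x$, and $h$ only on $\bar y$. Let the two bits $(e,h)$ select one of the three literals of clause $\bar y$, by a fixed surjection. Let $\theta_0$ say that $g$ satisfies the selected literal if its variable is $\bar x$.

In case (a), $e$ depends only on $\bar y$. Hence the ADQBF with matrix $\theta_0$ is true iff $\Psi$ is satisfiable.

In case (b), take a $\mathsf U$-variable $u$ between $e$ and $h$, let its constraint be empty, and use the matrix
$$\big(\neg u\to(h\leftrightarrow e)\big)\wedge(u\to\theta_0).$$
The function $e$ is chosen before $u$. The move $u=0$ can be answered iff $e$ is independent of $\bar x$. For such an $e$, the move $u=1$ leads to the situation of case (a). Again the ADQBF is true iff $\Psi$ is satisfiable. ∎

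The upper bound uses both parts of Theorem 2.4. Call an existential position *initial* if no $\mathsf U$ precedes it.

**Lemma 4.6.** *If $\pi$ has no fork and every branching pair has an initial member, then $\mathrm{TRUE}(\pi)$ is in PSPACE.*

*Proof.* Since there is no fork, each position belongs to at most one branching pair. Every other existential position lies below both members of that pair or above both. So the existential positions split into *groups* $G_1,\dots,G_t$, each a single position or a branching pair, such that members of earlier groups are $\preceq$ members of later groups.

Let $F$ be the expansion of the input. The non-initial existential positions are pairwise comparable, so assigning the initial variables leaves an $(m,m,m)$-formula. Hence, if $F$ is true, it is satisfied by a $b$-local strategy with $b=B(m,m,m)$. A single $b$-local function has a description of polynomial length.

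Let $D_l$ be the union of the constraints in $G_1,\dots,G_l$. For an assignment $a$ to $D_l$, let $F_a$ consist of the clauses that come from extensions of $a$. For each position in $G_1,\dots,G_l$, the assignment $a$ determines the one variable that these clauses use. For different $a$, the formulae $F_a$ share no variable of a later group.

We describe a procedure $\mathrm{Test}(l,a,s)$, where $s$ is a $b$-local strategy for the variables of $G_1,\dots,G_l$ determined by $a$. It has two properties:

- it accepts if $s$ extends to a $b$-local strategy satisfying $F_a$;
- it accepts only if $s$ extends to some strategy satisfying $F_a$.

Then $\mathrm{Test}(0,\emptyset,\emptyset)$ decides $F$. Below, $a'$ and $a''$ range over the extensions of $a$ to $D_{l+1}$.

*Case 1: $l=t$.* Accept iff $s$ satisfies every clause of $F_a$.

*Case 2: $G_{l+1}$ is a single position.* Accept iff for every $a'$ some $b$-local function for the new variable extends $s$ to an $s'$ on which $\mathrm{Test}(l+1,a',s')$ accepts.

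*Case 3: $G_{l+1}=\{g,h\}$, and both positions are initial.* The functions for their variables are constants. Each $a'$ determines one $g$-variable and one $h$-variable. Forbid those pairs of values for them on which the recursive call at $a'$ rejects. Accept iff the resulting 2-SAT instance is satisfiable.

In Cases 2 and 3 both properties follow by induction, since strategies for the later groups in different $F_{a'}$ can be combined.

*Case 4: $G_{l+1}=\{g,h\}$, where $g$ is initial and $h$ is not.* As there is no fork, no position of a later group lies in an earlier block than $h$. In particular, these positions and $h$ are non-initial and pairwise comparable. Substitute $s$ into $F_a$, and fix values for the $g$-variables. We claim that $F_a$ is then true iff $F_{a'}\cup F_{a''}$ is true for all $a',a''$ that determine the same $h$-variable, including $a'=a''$.

Let $\alpha$ assign the universal variables that precede the block of $h$. No remaining existential variable precedes that block, and we may take $h$ to be first in it. Let $S_{a'}(\alpha)\subseteq\{0,1\}$ be the set of values of the $h$-variable of $a'$ for which $F_{a'}|\alpha$ is true. Once the $h$-variables are assigned, the formulae $F_{a'}$ share no existential variable. So $F_a$ is true iff, for every $\alpha$ and every $h$-variable, the sets $S_{a'}(\alpha)$ belonging to that variable have a common element. Subsets of $\{0,1\}$ have a common element iff any two of them do. This proves the claim.

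Each condition in the claim involves at most two $g$-variables. For given values of these, it asks about the truth of an $(m,m+mb,m)$-formula. By part 2 of Theorem 2.4, this can be decided in polynomial space by running through the subformulae of bounded size. We again obtain a 2-SAT instance, and we accept iff it is satisfiable. This happens iff $s$ extends to a strategy satisfying $F_a$.

The 2-SAT instances have exponential size, but their clauses can be recognized in polynomial space. Since 2-SAT is in NL, they can be solved in polynomial space. The recursion has depth at most $m$. ∎

*Proof of Theorem 4.3.* In part 1 the whole prefix is a nested tail. Membership follows from Corollary 3.4, and hardness from the tautology problem. Part 2 is contained in Lemma 4.5.

In part 3 every branching pair has an initial member, so everything after the first block is a nested tail. Corollary 3.4 with $k=1$ gives membership in NEXPTIME. Lemmas 4.5 and 4.6 give the rest. ∎

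## 5 Summary

We asked which Skolem quantifiers of an ADQBF can be eliminated. By Theorem 3.3, a final segment of bounded length with nested existential constraints can be replaced by universal propositional quantifiers. Unless NEXPTIME = NP, neither hypothesis can be dropped from Corollary 3.4, as Example 3.6 and Theorem 4.3 show. The underlying locality theorem applies to all qBfs in conjunctive normal form with bounded alternation, boundedly many universal literals per clause and bounded existential treedepth. The classification of fixed patterns is collected below.

| Branching pairs | Fork | Truth problem |
|---|---|---|
| none | impossible | coNP-complete |
| at least one, each with an initial member | no | PSPACE-complete |
| at least one, each with an initial member | yes | NEXPTIME-complete |
| one without an initial member | either | coNEXPTIME-hard |

In particular, unless NEXPTIME is closed under complement, $\mathrm{TRUE}(\pi)$ reduces to the truth problem of DQBF exactly in the first three rows.

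Two questions are not settled here. In the last row, Corollary 3.4 gives an upper bound, but we have not determined the exact level for each pattern. Also, our coNEXPTIME-hardness proof chooses the constraint of the $\mathsf U$-variable freely, so a finer classification is needed when those constraints are prescribed too.
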